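\documentclass[aps,prl,onecolumn,notitlepage,11pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Crt}{\operatorname{Crt}}

\begin{document}

\title{Short proofs for the energy landscape of a spin glass model of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spherical spin glass is a standard stand-in for the loss function of a deep neural network. Becker, Zhang and Lee described its landscape by an exact count of critical points, together with asymptotic results on the location and width of minima. We give short proofs of all three. The count follows from the implicit function theorem, once a field automorphism has carried the random Hamiltonian close to a sum of powers. No form of B\'ezout's theorem, intersection theory or path following is needed. The two asymptotic results follow from one inequality for determinants, without large deviation principles and without the joint law of two Hessians.
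\end{abstract}

\maketitle

Training a neural network means descending a non-convex function of many variables. How hard this is depends on how many critical points the function has, how they are arranged, and how wide its minima are. These questions become tractable in the model of Choromanska \emph{et al.}\ \cite{Ch}, which replaces the loss of a network of depth $H$ by a spherical $H$-spin Hamiltonian. Becker, Zhang and Lee \cite{BZL} gave a formula for each question and used them to argue that depth helps optimisation.

Their exact count, which we regard as the main theorem, goes back to Forn{\ae}ss and Sibony \cite{FS} in complex dynamics and to Cartwright and Sturmfels \cite{CS} for tensors. It has been derived from toric intersection theory \cite{CS}, from Chern classes \cite{OO} and from the Thom--Porteous formula \cite{ASS}. The shortest derivation, used in \cite{BZL} and sketched in \cite[Remark 2.1]{CS}, leaves the counting to B\'ezout's theorem, after which multiple solutions and zero eigenvalues must still be dealt with. B\'ezout's theorem can in turn be proved by deforming a diagonal system \cite{Wr,BCSS}, provided that one controls the solutions along the whole deformation.

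The result on the location of minima rests on the first moment of Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC} and the second moment of Subag \cite{Su}. Both use large deviation principles for random matrices, and the latter also computes the joint conditional law of two Hessians. Ben Arous, Bourgade and McKenna \cite{BBM} later treated random determinants, and products of them, by regularising the logarithm and applying concentration of measure \cite{GZ}. We borrow that idea. Wasserstein concentration for conditioned Hessians also appears in \cite{HS}.

In this Letter, we prove the three results without quoting any theorem on root counts, landscape complexity or determinant asymptotics. For the count, we show that the random Hamiltonian is algebraically indistinguishable from an arbitrarily small perturbation of a system that can be solved by hand. For the location of minima, we show that conditioning on two critical points removes too few Gaussian coordinates to move the spectral distribution of a Hessian. The width of minima then follows in a few lines.

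We take the spin glass reduction of \cite{Ch,BZL} as the definition of the model. Let $Z=(Z_{i_1\dots i_H})$ have independent standard normal entries, and put
\begin{equation}
f(w)=\sum_{i_1,\dots,i_H=1}^{\Lambda}Z_{i_1\dots i_H}w_{i_1}\cdots w_{i_H},
\qquad
\mathcal L(w)=p\,\Lambda^{-(H-1)/2}f(w).
\end{equation}
Here $p\in(0,1]$ is the activation probability, and the loss $\mathcal L$ is restricted to the sphere $w\cdot w=\Lambda$. We write $\nabla$ for the vector of partial derivatives, and $\grad$ and $\Hess$ for the gradient and Hessian on a sphere.

\medskip
\emph{Number of critical points}: The Lagrange condition for a critical point is $\nabla f(w)=\lambda w$ with $w\neq0$. As in \cite{BZL,CS}, we count complex solutions and identify $(\lambda,w)$ with $(t^{H-2}\lambda,tw)$ for $t\ne0$. Each class is thus a line in $\mathbb C^\Lambda$, which we call a critical line. The main theorem states that, for all $H\ge2$ and $\Lambda\ge1$, the number of critical lines is almost surely
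\begin{equation}
\mathcal N=\frac{(H-1)^\Lambda-1}{H-2},
\label{count}
\end{equation}
where the quotient means $\Lambda$ if $H=2$.

\emph{Proof}: For $H=2$ the claim is that a Gaussian symmetric matrix has distinct eigenvalues, which holds because its discriminant is a nonzero polynomial in the entries. Let $H\ge3$. Call a form $g$ of degree $H$ \emph{good} if, in $\mathbb C^\Lambda$,
\begin{equation*}
\nabla g(w)=0\ \text{ only for } w=0,
\qquad\text{and}\qquad
\nabla g(w)=w\ \text{ has exactly }(H-1)^\Lambda\text{ solutions.}
\end{equation*}
A good form has $\mathcal N$ critical lines. Indeed, if $\nabla g(w)=\lambda w$ with $w\ne0$, then $\lambda\neq0$, and a nonzero multiple $tw$ is fixed by $\nabla g$ exactly when $t^{H-2}\lambda=1$. The critical lines therefore divide the $(H-1)^\Lambda-1$ nonzero fixed points into groups of $H-2$. It remains to show that $f$ is almost surely good.

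(i) \emph{Every form $g$ close to $g_0=(w_1^H+\dots+w_\Lambda^H)/H$ is good.} In the maximum norm, $\|\nabla g_0(w)\|=\|w\|^{H-1}$. Hence $\|\nabla g(w)\|\ge\frac12\|w\|^{H-1}$ for all $w$ once the coefficients of $g$ are close to those of $g_0$. So $\nabla g$ vanishes only at $0$, and all its fixed points lie in the ball $\|w\|\le2$.

For $g_0$ the fixed point equations decouple into $w_i^{H-1}-w_i=0$. They have $(H-1)^\Lambda$ solutions, at each of which the Jacobian is diagonal with entries $-1$ or $H-2$. By the implicit function theorem, these solutions have disjoint open neighbourhoods that each contain exactly one fixed point of $\nabla g$, for all $g$ near $g_0$. On the rest of the ball, which is compact, $\|\nabla g_0(w)-w\|$ is bounded away from zero, so a nearby $\nabla g$ has no fixed point there.

(ii) \emph{Almost surely, $f$ is conjugate to such a form.} There are countably many nonzero polynomials over $\mathbb Q$, and each vanishes on a null set. Thus Lebesgue-almost every real form has coefficients that are algebraically independent over $\mathbb Q$. This applies almost surely to $f$, whose coefficients have a joint density, and by (i) it applies to some good form $g$.

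There is then a field automorphism $\varphi$ of $\mathbb C$ that sends each coefficient of $f$ to the corresponding coefficient of $g$. To construct it, complete the two lists to transcendence bases of $\mathbb C$ over $\mathbb Q$, match the bases, and extend the resulting isomorphism to the algebraic closure $\mathbb C$ \cite[V.2, VIII.1]{La}. Acting on coordinates, $\varphi$ is a bijection of $\mathbb C^\Lambda$ with
\begin{equation*}
\varphi(\nabla f(w))=\nabla g(\varphi(w)).
\end{equation*}
It matches the zeros and fixed points of $\nabla f$ with those of $\nabla g$. Hence $f$ is good. \hfill$\square$

\medskip
Both ingredients are old: the diagonal form is \cite[Example 2.2]{CS}, and the conjugacy of generic points is classical \cite{We}. We are not aware of an earlier proof of Equation \eqref{count} that combines them. In \cite{CS,ASS} the diagonal form shows that a number already supplied by intersection theory is attained, whereas here it supplies the number.

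Since $\varphi$ also preserves the non-vanishing of Jacobians, every solution is simple. The proof applies to any law of the coefficients with a density, and to non-symmetric tensors if $\nabla g$ is replaced by a general homogeneous map. For real critical points on the sphere, Equation \eqref{count} gives the upper bound $2\mathcal N$, which need not be attained. For example, real cubics near $w_1(w_1^2+w_2^2)$ have one real critical line, although $\mathcal N=3$.

\medskip
\emph{Location of minima}: From now on all points are real and $\Lambda\to\infty$ with $H$ fixed. Fix an energy $\mathcal E$ in the range considered in \cite{BZL}, and write
\begin{equation*}
n=\Lambda-1,\qquad \gamma=\sqrt{H/(H-1)},\qquad u=\mathcal E/p\le-2/\gamma .
\end{equation*}
Let $\mu$ be the semicircle law, with density $\sqrt{4-t^2}/2\pi$ on $[-2,2]$. Its potential $\Omega(a)=\int\log|a-t|\,d\mu(t)$ is even, and $\Omega'(a)=(a-\sqrt{a^2-4})/2\in(0,1]$ for $a\ge2$.

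Let $\Crt$ be the number of critical points with loss below $\Lambda\mathcal E$. Let $\Crt_2(I)$ be the number of ordered pairs of them whose overlap $w\cdot w'/\Lambda$ lies in an interval $I\subset(-1,1)$. The second theorem states that, for $H\ge3$,
\begin{equation}
\limsup_{\Lambda\to\infty}\frac1\Lambda\log\frac{\E\Crt_2(I)}{\E\Crt}
\le\sup_{r\in I}\Psi_H(r,u,\mathcal E)
\le\sup_{r\in I}\sup_{v<u}\Psi_H(r,v,\mathcal E),
\label{location}
\end{equation}
where, with $\kappa=Hr^H-(H-1)r^{H-2}$,
\begin{align*}
\Psi_H(r,v,\mathcal E)&=\frac{1+\log(H-1)+u^2}{2}+A(r)
-\frac12\,(v,v)\,\Sigma_U(r)^{-1}\binom vv+\Omega(\gamma v),\\
A(r)&=\frac12\log\frac{1-r^2}{1-r^{2H-2}},\\
\Sigma_U(r)&=\begin{pmatrix}1&r^H\\ r^H&1\end{pmatrix}
-\frac{Hr^{2H-2}(1-r^2)}{1-\kappa^2}\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}.
\end{align*}
The last expression in \eqref{location} is the bound of \cite{BZL}, with their matrix rewritten in terms of $\kappa$. It is undefined for $H=2$, where $\Sigma_U$ is singular, and at $r=\pm1$. The latter values belong to the trivial pairs $w'=\pm w$, which we omit as in \cite{Su}; they would add at most $2$ to the ratio.

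We use five general facts. Let $G$ be an $n\times n$ GOE matrix with entry variances $(1+\delta_{ij})/n$. For a symmetric matrix $B$, let $W(B)$ be the Wasserstein-1 distance between its empirical spectral distribution and $\mu$. Norms are now Euclidean, and $C$ denotes constants that depend at most on $H$.
\begin{enumerate}
\item[(a)] Wigner's law \cite[Ch.~2]{AGZ}: $\E W(G)\to0$. This follows from the usual weak form because $\E\operatorname{tr}G^2\le2n$.
\item[(b)] The Hoffman--Wielandt inequality \cite[Ch.~2]{AGZ}: $|W(B)-W(B')|\le n^{-1/2}\|B-B'\|_{\rm F}$, with the Frobenius norm on the right.
\item[(c)] Gaussian concentration \cite[Ch.~2]{AGZ}: $\E e^{tF(Z)}\le e^{t\E F(Z)+t^2L^2/2}$ if $F$ is $L$-Lipschitz.
\item[(d)] Bounded density of states \cite[Theorem 1]{APSSS}: the mean number of eigenvalues of $G$ in an interval $J$ is at most $Cn|J|$.
\item[(e)] The Kac--Rice formula \cite[Ch.~6]{AW}: if $F$ is a smooth vector field on a Riemannian manifold, linear in $Z$, and each $F(x)$ has a Gaussian density $\rho_x$, then for measurable $h\ge0$,
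\begin{equation*}
\E\sum_{F(x)=0}h(x,Z)=\int\rho_x(0)\,\E\big[\,|\det DF(x)|\,h(x,Z)\,\big|\,F(x)=0\big]\,dx .
\end{equation*}
\end{enumerate}

\emph{Proof}: The second inequality in \eqref{location} holds by continuity in $v$, so we prove the first. We work on the unit sphere $S^n$, where $\mathcal L(\sqrt\Lambda x)=p\sqrt\Lambda f(x)$. Put $V_x=f(x)/\sqrt n$. By Euler's identity,
\begin{equation}
\Hess f(x)=\sqrt{nH(H-1)}\;M_x,\qquad M_x=G_x-\gamma V_x,
\label{hess}
\end{equation}
where $G_x$ is the tangential block of $\nabla^2f(x)$ divided by $\sqrt{nH(H-1)}$. At $x=(0,\dots,0,1)$, the value, the gradient and $G_x$ are read off from the distinct monomials $x_\Lambda^H$, $x_ix_\Lambda^{H-1}$ and $x_ix_jx_\Lambda^{H-2}$ with $i,j\le n$. So they are independent, with $V_x\sim N(0,1/n)$, $\grad f(x)\sim N(0,H\,\mathrm{Id})$ and $G_x\sim G$, and the linear map $Z\mapsto G_x$ obeys $\|G_x\|_{\rm F}\le\sqrt{2/n}\,\|Z\|$. By rotation invariance this holds at every $x$.

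(i) \emph{Determinants.} For $\varepsilon>0$ let $\ell_\varepsilon(B)=\log|\det(B+i\varepsilon)|$. The function $\log|t+i\varepsilon|$ is $\varepsilon^{-1}$-Lipschitz, and it exceeds $\log|t|$ by a positive function with integral $\pi\varepsilon$. Since $\mu$ has density at most $1/\pi$, every symmetric $B$ and real $a$ satisfy
\begin{equation}
|\ell_\varepsilon(B+a)-n\Omega(a)|\le n\varepsilon+nW(B)/\varepsilon .
\label{det}
\end{equation}
By (d), the positive difference $\ell_\varepsilon(G+a)-\log|\det(G+a)|$ has mean at most $Cn\varepsilon$. Using (a) and then letting $\varepsilon\downarrow0$, we get
\begin{equation}
\sup_a\E\big|\log|\det(G+a)|-n\Omega(a)\big|=o(n).
\label{L1}
\end{equation}

Now condition $Z$ on the vanishing of at most $2n$ linear functionals. This replaces $Z$ by $Z'=Z-PZ$, where $P$ is an orthogonal projection of rank at most $2n$, so that $\E\|PZ\|\le\sqrt{2n}$. By (b), $nW(G_x)$ is a $\sqrt2$-Lipschitz function of $Z$, and the replacement changes its mean by at most $2\sqrt n$. Writing $\E'$ for the conditional expectation, (c) and (a) give, for each fixed $t>0$,
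\begin{equation}
\E'e^{tnW(G_x)}\le\exp\big(tn\E W(G)+2t\sqrt n+t^2\big)=e^{o(n)},
\label{conc}
\end{equation}
uniformly in $x$ and in the functionals.

(ii) \emph{One point.} By (e) and \eqref{hess},
\begin{equation*}
\E\Crt=c_n\,\E\big[\,|\det M_x|\,;\,V_x<u\sqrt{\Lambda/n}\,\big],
\qquad
c_n=|S^n|\Big(\frac{n(H-1)}{2\pi}\Big)^{n/2}.
\end{equation*}
Stirling's formula gives $c_n=(e(H-1))^{n/2}e^{o(n)}$. Fix $\delta>0$. For large $n$ we may restrict to $u-2\delta<V_x<u-\delta$, an event of probability at least $e^{-n(u-2\delta)^2/2}$. Given such a $V_x$, Jensen's inequality and \eqref{L1} show that $|\det M_x|$ has mean at least $e^{n\Omega(\gamma u)-o(n)}$. Letting $\delta\downarrow0$,
\begin{equation}
\liminf_{n\to\infty}\frac1n\log\E\Crt\ge\frac{1+\log(H-1)-u^2}{2}+\Omega(\gamma u).
\label{first}
\end{equation}

(iii) \emph{Two points.} Let $x\cdot y=r=\cos\theta$ with $0<\theta<\pi$. Differentiating $\E f(x)f(y)=(x\cdot y)^H$ shows that the components of the two gradients form $n$ independent pairs of variables of variance $H$. The $n-1$ pairs orthogonal to $x$ and $y$ have correlation $r^{H-1}$ and are independent of $f$ on the great circle through $x$ and $y$. On that circle $f$ has covariance function $K(\theta)=\cos^H\theta$, so the last pair has correlation $-K''(\theta)/H=\kappa$. The value at either point is uncorrelated with the derivative there, and has covariance $\pm K'(\theta)$ with the other derivative, the two signs being opposite. Gaussian regression now identifies $\Sigma_U(r)$ as the covariance of $(f(x),f(y))$ given that both gradients vanish.

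A binary form of degree $H\ge3$ can take arbitrary values and derivatives at two non-antipodal points of the circle, by Hermite interpolation. Hence $|\kappa|<1$ and $\Sigma_U(r)$ is positive definite. At $r=\pm1$ we have $|\kappa|=1$ and $|d\kappa/dr|=3H-2\neq0$, so $(1-\kappa^2)^{-1/2}\le C/\sin\theta$ for all $\theta$.

The vector $(1,1)$ is an eigenvector of $\Sigma_U(r)$, with eigenvalue
\begin{equation}
s=1+\frac{r^H(1-r^{H-2})}{1-\kappa}\le1+\frac{H-2}{H}=\frac2{\gamma^2}.
\label{s}
\end{equation}
The inequality is clear if $r^H\le0$. Otherwise we may take $r>0$ by parity, and it follows from
\begin{equation*}
1-\kappa\ge1-r^H=H\int_r^1t^{H-1}dt\ge Hr^H\int_r^1t^{H-3}dt=\frac{H}{H-2}\,r^H(1-r^{H-2}).
\end{equation*}
The quadratic term of $\Psi_H$ equals $-v^2/s$.

Apply (e) to the pair of gradients. Its density at zero is
\begin{equation*}
(2\pi H)^{-n}(1-r^{2H-2})^{-(n-1)/2}(1-\kappa^2)^{-1/2},
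\end{equation*}
and the pairs at angle $\theta$ have volume $|S^n||S^{n-1}|\sin^{n-1}\theta\,d\theta$. Since $-\frac12\log(H-1)\le A\le0$ and $u\sqrt{\Lambda/n}<u$, we obtain
\begin{equation}
\E\Crt_2(I)\le c_n^2\,e^{o(n)}\sup_{r\in I}\,e^{nA(r)}\,
\E'\Big[\frac{|\det M_x\det M_y|}{\sin\theta}\,;\,V_x,V_y<u\Big],
\label{KR2}
\end{equation}
where $\E'$ conditions on the vanishing of both gradients.

(iv) \emph{The conditional expectation.} The factor $\sin\theta$ cancels by a Taylor expansion, as is usual in second moment calculations. Parametrise the great circle by the angle from $x$, and view $\grad f$ along it as an $\mathbb R^\Lambda$-valued function. It vanishes at $0$, $\theta$ and $\theta-\pi$. Its second derivative is a sum of boundedly many contractions of $Z'$ with unit vectors, so it has norm at most $C\|Z'\|$. Its first derivative at $0$ therefore has norm at most $C\|Z'\|\min(\theta,\pi-\theta)$. This derivative is $\Hess f(x)$ applied to a unit vector, so $M_x$ has an eigenvalue of modulus at most $C\|Z'\|\sin\theta$. Consequently $|\det M_x|\le C\varepsilon^{-1}\|Z'\|\sin\theta\;e^{\ell_\varepsilon(M_x)}$, and \eqref{det} gives
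\begin{equation*}
\frac{|\det M_x\det M_y|}{\sin\theta}\le R\,e^{n[\Omega(\gamma V_x)+\Omega(\gamma V_y)+2\varepsilon]},
\qquad
R=\frac{C\|Z'\|}{\varepsilon}\,e^{n[W(G_x)+W(G_y)]/\varepsilon}.
\end{equation*}
The moments of $\|Z'\|\le\|Z\|$ grow polynomially in $n$. By \eqref{conc} and H\"older's inequality, each fixed moment of $R$ is thus at most $e^{o(n)}$, uniformly in $r$.

By \eqref{s} and $|u|\ge2/\gamma$, we have $|u|/s\ge\gamma$. As $\Omega'\le1$ on $[2,\infty)$, the event $V_x,V_y<u$ implies
\begin{equation*}
\Omega(\gamma V_x)+\Omega(\gamma V_y)\le2\Omega(\gamma u)+Y,
\qquad Y=\frac{|u|}{s}\,(2u-V_x-V_y).
\end{equation*}
Under $\E'$ the variable $Y$ is Gaussian with mean $-2u^2/s$ and variance $2u^2/(ns)$. For $1<q<2$ the $L^q$ norm of $e^{nY}$ is therefore $e^{-(2-q)nu^2/s}$. H\"older's inequality bounds the expectation in \eqref{KR2} by
\begin{equation*}
\exp\big(n[\,2\Omega(\gamma u)+2\varepsilon-(2-q)u^2/s\,]+o(n)\big).
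\end{equation*}
Since $A\le(2-q)A$, we conclude that
\begin{equation*}
\limsup_{n\to\infty}\frac1n\log\E\Crt_2(I)\le
1+\log(H-1)+2\Omega(\gamma u)+2\varepsilon+(2-q)\sup_{r\in I}\Big[A(r)-\frac{u^2}{s}\Big].
\end{equation*}
Letting $\varepsilon\downarrow0$ and $q\downarrow1$, and subtracting \eqref{first}, proves \eqref{location}. \hfill$\square$

\medskip
The decomposition \eqref{hess} and the two Kac--Rice integrals are those of \cite{ABC,Su}. The saving comes from Equation \eqref{conc}, which uses only the number of conditions imposed and so makes the conditional law of the Hessians unnecessary.

\medskip
\emph{Width of minima}: The width of a minimum is measured by the entropy $S=-\log\det\Hess\mathcal L$. Keep $u=\mathcal E/p\le-2/\gamma$, allow any $H\ge2$, and put $\sigma=\gamma/\sqrt2$. The third theorem states that
\begin{equation}
\begin{split}
\E(S\,|\,\Lambda\mathcal E)={}&-n\log p+\frac n2\log\frac{\Lambda}{2nH(H-1)}\\
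&-\frac n\pi\int_{-\sqrt2}^{\sqrt2}\log\Big|\sigma u\sqrt{\Lambda/n}-t\Big|\sqrt{2-t^2}\,dt+o(\Lambda).
\end{split}
\label{width}
\end{equation}
The left side has two natural meanings, and we prove the formula for both. In the calculation of \cite{BZL}, a fixed point is conditioned to be a minimum with loss $\Lambda\mathcal E$. Alternatively, one takes all minima with loss in a window about $\Lambda\mathcal E$, divides the expected sum of their entropies by their expected number, and shrinks the window.

\emph{Proof}: By \eqref{hess}, given that a point is critical with loss $\Lambda\mathcal E$, the Hessian of $\mathcal L$ there has the law of $p\sqrt{nH(H-1)/\Lambda}\,(G+a)$, where $a=\gamma|u|\sqrt{\Lambda/n}>2$. Rescaling $t$ by $\sqrt2$ shows that, at a minimum, $S$ equals the explicit terms of \eqref{width} minus
\begin{equation*}
X=\log|\det(G+a)|-n\Omega(a).
\end{equation*}
The probability that all eigenvalues of $G$ exceed $-2$ has a positive limit \cite{TW}. So $G+a$ is positive definite with probability bounded below. If $\E_+$ denotes expectation given this event, Equation \eqref{L1} yields $\E_+|X|=o(n)$. This proves \eqref{width} in the first sense.

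In the second sense, (e) inserts the weight $\det(G+a)\propto e^X$, and the window can be shrunk because the integrands are continuous in $a$. We must therefore show that $\E_+[Xe^X]/\E_+e^X=o(n)$. This ratio is $\psi'(1)$ for the convex function $\psi(\beta)=\log\E_+e^{\beta X}$, so it lies between $\psi(1)$ and $\psi(2)-\psi(1)$. Jensen's inequality gives $\psi(1)\ge\E_+X\ge-o(n)$. Equations \eqref{det} and \eqref{conc}, with $P=0$, give $\psi(2)\le2n\varepsilon+o(n)$ for every $\varepsilon>0$. The claim follows. \hfill$\square$

\medskip
In summary, the number of complex critical points of the spin glass loss is determined by the decoupled equations $w_i^{H-1}=w_i$, because neither a small perturbation nor a field automorphism changes it. The location and width of the minima are governed by the single inequality \eqref{det}, whose error term survives conditioning on $O(\Lambda)$ linear constraints. These arguments concern the spin glass model itself, and leave open how faithfully it represents a trained network.

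\end{document}
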